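# The Concave-Convex Procedure Is Universal at Bounded Depth, Except in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

One step of the concave-convex procedure (CCCP) is a composition of two gradients of convex functions. We determine which smooth invertible algorithms can be assembled from such steps. For $n\neq2$, every orientation-preserving diffeomorphism of $\mathbb R^n$ is exactly a cycle of at most $Cn^3$ CCCP steps, where $C$ is an absolute constant. No auxiliary variables or changes of variables are used, and the bound does not depend on the map. At least $n/2$ steps are sometimes necessary. In the plane the result fails: there is a variational bounding algorithm which is not a finite cycle of CCCP steps in any coordinates. The main theorem is a nonlinear counterpart of Ballantine's factorization of a matrix into five positive definite matrices.

## 1 Introduction

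This paper asks how much of iterative computation is CCCP. Yuille and Rangarajan (2003) showed that EM, Legendre minimization, mean field updates, iterative scaling and Sinkhorn's algorithm all take this form, the last two after a change of variables. They also observed that CCCP is a special case of variational bounding. Their examples leave open where the reach of the procedure ends.

A single CCCP step is restrictive. For instance, its Jacobian has only positive eigenvalues. We therefore allow a fixed cycle of steps, each with its own energy. Our main result is that a cycle whose length depends only on the dimension reproduces *any* smooth, invertible, orientation-preserving update rule, unless the dimension is two.

The linear case is a theorem of Ballantine (1968): every real matrix with positive determinant is a product of five symmetric positive definite matrices. Gradients of convex functions are optimal transport maps (Brenier 1991), and Abdelgalil and Georgiou (2025) have revisited Ballantine's theorem from that viewpoint. Koehler, Mehta and Risteski (2021) obtained a constant depth for representing linear maps by coupling layers.

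Nonlinear maps are known to factor into flows (Agrachev and Caponigro 2009), near-identity maps (Bartlett, Evans and Long 2018) and single-coordinate updates (Teshima et al. 2020). In these results the number of factors depends on the map. Burago, Ivanov and Polterovich (2008) proved uniform bounds for classes of factors that are invariant under conjugation, which convex gradients are not. We know of no earlier uniform bound for convex gradients.

Section (2) states the results and proves the two negative ones. Section (3) gives examples. Section (4) factors a compactly supported diffeomorphism into $O(n^3)$ single-coordinate updates. Section (5) converts these into CCCP steps and removes the support condition.

## 2 Cycles of CCCP Steps

Three theorems are stated here: (i) Theorem 1 bounds the length of a universal cycle, (ii) Theorem 2 shows that this length must grow with the dimension, and (iii) Theorem 3 shows that the plane is an exception.

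Smooth means $C^\infty$, and $C$ denotes absolute constants. A *gradient map* is a diffeomorphism $\nabla f$ of $\mathbb R^n$, where $f$ is smooth with positive definite Hessian. Equivalently, it is a diffeomorphism whose Jacobian is everywhere symmetric positive definite. Gradient maps are preserved by inversion and by conjugation with dilations.

Let $E=E_{vex}+E_{cave}$, where $\nabla E_{vex}$ and $-\nabla E_{cave}$ are gradient maps. The CCCP step is
$$x^{t+1}=(\nabla E_{vex})^{-1}\big(-\nabla E_{cave}(x^t)\big).$$
Thus CCCP steps are exactly the compositions of two gradient maps. A composition of $K$ gradient maps is a cycle of $\lceil K/2\rceil$ steps, and every cycle is an orientation-preserving diffeomorphism.

**Theorem 1.** *Let $n\ne2$. Every orientation-preserving diffeomorphism of $\mathbb R^n$ is a composition of at most $Cn^3$ gradient maps.*

For $n=1$ the map is itself a gradient map. Sections (4) and (5) treat $n\ge3$.

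**Theorem 2.** *Some orientation-preserving diffeomorphism of $\mathbb R^n$ requires at least $n$ gradient maps, even in a neighbourhood of one point.*

Proof. Consider the derivatives at $0$, of orders $1,\dots,k$, of a composition of $K$ gradient maps. They are polynomial functions of at most $K\binom{n+k+1}{n}$ derivatives of the potentials. For general diffeomorphisms they fill an open set of dimension $n\big(\binom{n+k}{n}-1\big)$. If $K<n$, the second number exceeds the first for large $k$. ∎

**Theorem 3.** *There are a smooth energy $E$ on $\mathbb R^2$ and a variational bounding algorithm $T$ for $E$ with the following properties. The map $T$ is an orientation-preserving diffeomorphism. For every continuous injective $\varphi:\mathbb R^2\to\mathbb R^2$, no finite composition $F$ of gradient maps satisfies $\varphi\circ T=F\circ\varphi$.*

Proof. Let $E(x)=\sin^2(\pi|x|^2)$. Let $T$ be the time-one map of $-\nabla E$, followed by the map rotating each point $x$ about $0$ through the angle $4\pi|x|^2$. Then $T$ fixes the critical points of $E$, which are the points with $2|x|^2\in\mathbb Z$. It strictly decreases $E$ elsewhere. Put
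$$E_{bound}(y)=\max\{E(y),\ E(Tx)+\kappa|y-Tx|^2\},\qquad \kappa=\frac{E(x)-E(Tx)}{|x-Tx|^2},$$
with $\kappa=1$ if $Tx=x$. This function majorizes $E$, touches it at $x$, and has the unique minimizer $Tx$. So $T$ is a variational bounding algorithm.

Suppose $F$ has $K$ factors. A gradient map turns each difference vector through less than $\pi/2$, because $(\nabla f(y)-\nabla f(x))\cdot(y-x)>0$. Hence the angle from $\varphi(y)-\varphi(0)$ to $\varphi(Ty)-\varphi(0)$ has a continuous determination $\theta(y)$ on $y\neq0$, with $|\theta|<K\pi/2$.

Let $\sigma$ be a radial segment from $2|y|^2=1$ to $2|y|^2=m+1$. The path $T\sigma$, followed by $\sigma$ reversed, winds $m$ times about $0$. Its image under the injection $\varphi$ winds $\pm m$ times about $\varphi(0)$. So $\theta$ changes by $\pm2\pi m$ along $\sigma$, which forces $K>2m$. But $m$ is arbitrary. ∎

## 3 Examples

This section illustrates Theorem 1 with three kinds of algorithm.

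**Example 1.** *Variational bounding.*

Discussion. For $n\ge3$, every variational bounding algorithm whose update is an orientation-preserving diffeomorphism is a CCCP cycle of bounded length. In particular, the algorithm of Theorem 3 becomes one when a single idle variable is appended.

**Example 2.** *Momentum: $p'=\beta p-\alpha\nabla E(x)$, $x'=x+p'$, with $E$ smooth on $\mathbb R^d$, $d\geq2$ and $\beta>0$.*

Discussion. If the Jacobian at a fixed point has non-real eigenvalues, no smooth change of variables makes this a single CCCP step. However, the update is a diffeomorphism with determinant $\beta^d$. It is therefore a cycle of $O(d^3)$ steps, whatever $E$, $\alpha$ and $\beta$ may be.

**Example 3.** *Incremental gradient descent and convex potential flows.*

Discussion. A gradient map $\nabla f$ is a unit gradient descent step on $|x|^2/2-f(x)$, and it decreases that function. So for $n\ne2$, one pass of incremental gradient descent over $Cn^3$ terms, each step decreasing its own term, can be any orientation-preserving diffeomorphism. Likewise, convex potential flows (Huang, Chen, Tsirigotis and Courville 2021) with unrestricted smooth potentials represent all such maps exactly at a fixed depth.

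## 4 Factorization into Coordinate Updates

This section proves a bounded factorization theorem for maps that change one coordinate at a time. The idea is to reproduce a diffeomorphism near finitely many curves, and then to squeeze the whole problem into thin tubes around such curves. From now on $n\ge3$.

The support of a map is the closure of the set of points it moves. Let $\mathcal D(U)$ be the group of diffeomorphisms of $U$ joined to the identity by a compactly supported isotopy, and let $\mathcal D=\mathcal D(\mathbb R^n)$. We repeatedly use the observation that, for diffeomorphisms $g,h,k$,
$$k=h\ \text{ on the support of } g\quad\Longrightarrow\quad kgk^{-1}=hgh^{-1}.\tag{1}$$
We also use general position and the isotopy extension theorem (Hirsch 1976).

### 4.1 Slides and Sweeps

A *coordinate map* along $e_j$ is an orientation-preserving diffeomorphism that changes only $x_j$. A *slide* is a compactly supported coordinate map. A *sweep* is a product of $2n$ slides, possibly trivial, along $e_1,\dots,e_n,e_n,\dots,e_1$ in that order. The inverse of a sweep is a sweep. Let $|g|$ be the least number of sweeps with product $g$.

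We say that a map *costs* $K$ if it agrees on each compact set with some product of $K$ sweeps. Costs add under composition.

**Lemma 1.**

(a) *A product of coordinate maps along $e_1,\dots,e_n$, taken in increasing or decreasing order, costs $1$.*

(b) *A compactly supported smooth map whose Jacobian has positive leading principal minors is a sweep.*

(c) *If $P(z)$ is symmetric positive definite and $P,b$ are smooth, the map $(x,z)\mapsto(P(z)x+b(z),z)$ of $\mathbb R^{n-1}\times\mathbb R$ costs $1$.*

(d) *An orientation-preserving affine map costs $5$.*

Proof. Linear interpolation joins a coordinate map to the identity through coordinate maps. Cutting off the generating vector field outside the track of a compact set gives a slide. This proves (a).

For a map $g$, put $g^{(k)}=(g_1,\dots,g_k,x_{k+1},\dots,x_n)$. If these are all orientation-preserving diffeomorphisms, then $g^{(k)}(g^{(k-1)})^{-1}$ is a coordinate map along $e_k$, and $g$ is the product of these maps. In (b), each $g^{(k)}$ is a compactly supported local diffeomorphism, hence proper, hence a diffeomorphism. The condition also holds for the map in (c), and for $x\mapsto Px+b$ with $P$ positive definite. Ballantine's theorem then gives (d). ∎

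We need a standard coloured cover. In $\mathbb R^d$, the *cubes of mesh $\delta$ and colour* $j\in\{0,\dots,d\}$ are
$$\delta\Big(k+\tfrac{j}{d+1}(1,\dots,1)+[\alpha,1-\alpha]^d\Big),\qquad k\in\mathbb Z^d,\quad \alpha=\tfrac1{3(d+1)}.$$
Cubes of one colour are disjoint. Their interiors, over all colours, cover $\mathbb R^d$, since each coordinate of a point rules out at most one colour.

**Lemma 2.** *If $g_1,\dots,g_r$ are supported in distinct cubes of one mesh and colour, then $|g_1\cdots g_r|\le2+\max_i|g_i|$.*

Proof. Choose $\Lambda(x)=(\lambda(x_1),\dots,\lambda(x_n))$, with $\lambda$ an increasing diffeomorphism, so that $\Lambda$ shrinks each of these cubes about its centre by a factor $\eta$. It costs $1$. By (1), $\Lambda g_i\Lambda^{-1}$ is a rescaled copy of $g_i$. For small $\eta$, all slides in the rescaled factorization of $g_i$ are supported in its own cube. The slides occupying the same position in the $r$ factorizations then multiply to a single slide. ∎

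The next lemma passes from agreement on compact sets to equality. It uses a theorem of Burago, Ivanov and Polterovich (2008), which rests on Thurston (1974): *for $U=\mathbb R^n$ or $U=S^{n-1}\times\mathbb R$, every element of $\mathcal D(U)$ is a product of two commutators in $\mathcal D(U)$.*

**Lemma 3.** *Let $U$ be $\mathbb R^n$ or $\mathbb R^n\setminus\{0\}$, and let $\mathcal A\subset\mathcal D(U)$ contain the identity and be closed under inversion. Suppose every element of $\mathcal D(U)$ agrees on each compact subset of $U$ with a product of $K$ elements of $\mathcal A$. Then every element is a product of $8K$ elements of $\mathcal A$.*

Proof. Given $a,b\in\mathcal D(U)$, choose such a product $c$ equal to $a$ on the support of $b$. Then choose such a product $d$ equal to $b$ on the support of $c$. By (1),
$$aba^{-1}b^{-1}=cbc^{-1}b^{-1}=cdc^{-1}d^{-1}.$$
Apply this to each of the two commutators. ∎

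### 4.2 Maps Near a Straight Line

Write points as $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ and call $z$ the *height*. Let $J$ be a finite union of disjoint compact intervals. If $g$ fixes $\{0\}\times J$ pointwise, its Jacobian there has the form
$$\begin{pmatrix}A(z)&0\\ *&1\end{pmatrix}.$$
We call $A$ the *normal derivative*. It is multiplicative under composition. It may twist arbitrarily often along $J$, but this does not affect the cost.

**Lemma 4.** *Let $g$ be an orientation-preserving diffeomorphism fixing $\{0\}\times J$ pointwise, and let $J_0$ be a compact subset of the interior of $J$. Then $g$ agrees near $\{0\}\times J_0$ with a product of $Cn$ sweeps.*

Proof. *Step 1.* Let $H$ be a fixed reflection of $\mathbb R^{n-1}$ and let $v(z)$ be a smooth path of unit vectors on $J$. We construct a map of cost $8$ that fixes $\{0\}\times J$ and has normal derivative $H(I-2vv^T)$.

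Extend $v$ to a smooth unit path on $\mathbb R$ with bounded derivative, and put
$$\gamma(z)=\int_{-\infty}^z e^{Ms}v(s)\,ds=\frac{e^{Mz}}M\big(v(z)+O(1/M)\big).$$
For large $M$ we have $\gamma\cdot\gamma'>0$, so $\gamma$ embeds every compact interval. A tubular neighbourhood gives a smooth function $u$ on $\mathbb R^{n-1}$ with $u(\gamma(z))=z$ and $\nabla u(\gamma(z))=\gamma'(z)/|\gamma'(z)|^2$ for $z\in J$. Apply in turn the four maps sending $(x,z)$ to
$$(x+\gamma(z),\,z),\qquad (x,\,z-2u(x)),\qquad (Hx,\,-z),\qquad (x-H\gamma(z),\,z).$$
They cost $1,1,5,1$. Their composition is
$$(x,z)\mapsto\big(H(x+\gamma(z)-\gamma(z')),\,z'\big),\qquad z'=2u(x+\gamma(z))-z .$$
This fixes $\{0\}\times J$. Its normal derivative is $H(I-2\gamma'\nabla u^T)=H(I-2vv^T)$.

*Step 2.* Write the normal derivative of $g$ as $O(z)P(z)$, with $O$ a rotation and $P$ positive definite. Suppose $O$ acts only on the first $k\ge3$ coordinates. The smooth curve $O(z)e_k$ in $S^{k-1}$ misses some point $p\ne e_k$. Take $v$ parallel to $O(z)e_k-p$, and let $H$ exchange $p$ and $e_k$. Then $H(I-2vv^T)O$ acts only on the first $k-1$ coordinates.

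When $k=2$, the path $O^{-1}$ itself has the form $H(I-2vv^T)$, as we see by lifting and halving its angle. Finally, Lemma 1(c) removes $P$. So, at cost $Cn$, we may assume that the normal derivative is $I$.

*Step 3.* Take cutoffs $\chi(x)$, equal to $1$ near $0$, and $\kappa(z)$, supported in $J$ and equal to $1$ near $J_0$. Consider
$$\mathrm{id}+\chi(x/\eta)\,\kappa(z)\,(g-\mathrm{id}).$$
For $z\in J$, the horizontal part of $g-\mathrm{id}$ is $O(|x|^2)$ and its vertical part is $O(|x|)$. The same holds for their $z$-derivatives. Hence the Jacobian of the displayed map is
$$\begin{pmatrix}I&0\\O(1)&1\end{pmatrix}+O(\eta).$$
For small $\eta$ it is a sweep by Lemma 1(b), and it equals $g$ near $\{0\}\times J_0$. ∎

### 4.3 From Curves to Whole Regions

We say that $\Psi$ *straightens* a smooth embedding $\Gamma:J\to\mathbb R^n$ if $\Psi(\Gamma(t))=(0,t)$ for all $t\in J$.

**Lemma 5.** *Let $h\in\mathcal D$. Suppose every finite family of disjoint segments parallel to $e_1$ has a parametrization $\ell:J\to\mathbb R^n$ such that each of $\ell$ and $h\circ\ell$ is straightened by a product of $K$ sweeps. Then $h$ costs $Cn(n+K)$.*

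Proof. Let $B$ be any ball containing the support of $h$. Let $S$ be the time-one map of a compactly supported field $w\,\partial_1$, chosen so that $S(B)\cap B=\emptyset$. Then $hSh^{-1}S^{-1}=h$ on $B$. So it suffices to bound $|hSh^{-1}|$. Let $w$ be supported in $(-L,L)^n$, and write $x'=(x_2,\dots,x_n)$.

*Step 1: a coarse cover.* On a cube of mesh $\delta$, write $h^{-1}=A\circ(\mathrm{id}+r)$, where $A$ is the affine approximation at the centre. After cutting off $r$ outside the doubled cube, its derivative is $O(\delta)$, uniformly over all cubes. Fix $\delta$ so small that, by Lemma 1(b,d), $h^{-1}$ agrees on each cube with a product of $6$ sweeps.

Let $U_j$ be the union of the interiors of the cubes of colour $j$. Choose smooth functions $\theta_0,\dots,\theta_n\ge0$, with $\theta_j$ compactly supported in $h^{-1}(U_j)$, whose sum is $1$ on $[-L-1,L+1]^n$.

*Step 2: tubes.* Choose $\epsilon<1$ so that the closed $\epsilon\sqrt n$-neighbourhood of the support of each $\theta_j$ lies in $h^{-1}(U_j)$. Cover $x'$-space by the $n$ colours of cubes of mesh $\epsilon$. Multiplying $w$ by a subordinate partition of unity in $x'$ splits $S$ into $n$ commuting slides, one for each colour.

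Let $S_*$ be one of them. It is supported in finitely many disjoint tubes $[-L,L]\times Q_i$. Here $Q_i$ is a cube with centre $c_i\in[-L-1,L+1]^{n-1}$.

Apply the hypothesis to the segments $[-L-1,L+1]\times\{c_i\}$. If $\Psi_1$ straightens $\ell$ and $\Psi_2$ straightens $h\circ\ell$, then Lemma 4 applies to $\Psi_2h\Psi_1^{-1}$. We obtain $\Psi$, with $|\Psi|\le2K+Cn$, which equals $h$ on a neighbourhood $W$ of the cores $[-L,L]\times\{c_i\}$. We have no control over the width of $W$.

*Step 3: squeezing the tubes into $W$.* Choose cutoffs $\beta_i(x')$ with disjoint supports, equal to $1$ on $Q_i$ and supported within $\epsilon\sqrt n$ of $c_i$. Define
$$Y_{jk}=-\sum_i\theta_j(x_1,c_i)\,\beta_i(x')\,(x_k-c_{ik})\,\partial_k,\qquad R_j=\exp(\tau Y_{jn})\cdots\exp(\tau Y_{j2}).$$
Each $R_j$ is a sweep, however large $\tau>0$ is. On the $i$th tube it multiplies $x'-c_i$ by $e^{-\tau\theta_j(x_1,c_i)}$. Hence $R=R_n\cdots R_0$ multiplies $x'-c_i$ by $e^{-\tau}$ there. It follows that $S'=RS_*R^{-1}$ is a slide, and for large $\tau$ it is supported in $W$.

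The fields $Y_{jk}$ are supported in $h^{-1}(U_j)$. So $R_j$ is a product of sweeps with disjoint supports, one in each of finitely many sets $h^{-1}(Q)$, where $Q$ is a coarse cube of colour $j$. By Step 1 and (1), the conjugate of each such sweep by $h$ is a product of $13$ sweeps, and it is supported in $Q$. Lemma 2 gives $|hR_jh^{-1}|\le15$. Thus $|hRh^{-1}|\le15(n+1)$.

Finally, by (1),
$$hS_*h^{-1}=(hRh^{-1})^{-1}\,(\Psi S'\Psi^{-1})\,(hRh^{-1}).$$
This is a product of $C(n+K)$ sweeps. Multiplying over the $n$ colours proves the lemma. ∎

### 4.4 Straightening Curves

We now verify the hypothesis of Lemma 5. Suppose an isotopy of embedded curves has velocities in a fixed linear subspace. Then it extends to a compactly supported ambient isotopy with velocities in that subspace: extend the velocity field and project it. Vertical velocities give a slide. Horizontal velocities give an element of $\mathcal D$ that preserves height.

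**Lemma 6.** *Let $\Gamma=(\gamma,\zeta):J\to\mathbb R^{n-1}\times\mathbb R$ be an embedding, with $\gamma$ an immersion. Let $\hat\zeta$ be smooth, and suppose $\hat\zeta(s)-\hat\zeta(t)$ has the sign of $\zeta(s)-\zeta(t)$ whenever $\gamma(s)=\gamma(t)$. Then a slide carries $\Gamma$ to $(\gamma,\hat\zeta)$. If $\hat\zeta(t)=t$ satisfies the condition, two sweeps straighten $\Gamma$.*

Proof. Linear interpolation of the heights is an isotopy with vertical velocities. For the last statement, extend $\gamma$ to $\mathbb R$ and follow the slide by $(x,z)\mapsto(x-\gamma(z),z)$. ∎

**Lemma 7.** *Let $h\in\mathcal D$. If $n\ge4$, or if $h$ preserves height, then $h$ costs $Cn^2$.*

Proof. If $n\ge4$, an arbitrarily small perturbation of any $\Gamma$ makes $\gamma$ an embedding in $\mathbb R^{n-1}$. The perturbation is induced by a compactly supported map close to the identity in $C^1$, which is one sweep. Lemmas 6 and 5 now apply.

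If $h$ preserves height, parametrize the given segments in order of nondecreasing height. Both $\ell$ and $h\circ\ell$ consist of horizontal arcs in this order. Therefore $\hat\zeta(t)=t$ satisfies Lemma 6 for both, and Lemma 5 applies again. ∎

In dimension three the projection of a general curve has crossings. We remove them by using the height-preserving case just proved.

**Lemma 8.** *Every embedding $\Gamma:J\to\mathbb R^3$ is straightened by a product of $C$ sweeps.*

Proof. Join the components, so that $J=[a,b]$. At the price of one sweep, assume that $\gamma$ is an immersion with finitely many double points, none involving an endpoint, and with no triple points.

Choose $a=t_0<\dots<t_k=b$ so that the upper parameter of each crossing is a $t_j$ with $j$ even, and the lower one is a $t_j$ with $j$ odd. Choose $\hat\zeta$ with
$$\hat\zeta(t_j)=\frac{(-1)^j}{j+1},$$
and with derivative vanishing exactly at $t_1,\dots,t_{k-1}$. By Lemma 6 we may assume $\Gamma=(\gamma,\hat\zeta)$.

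Let $\gamma_0(t)=(t,0)$ and $\Gamma_0=(\gamma_0,\hat\zeta)$. Lemma 6 straightens $\Gamma_0$. By Lemma 7, it therefore suffices to carry $\Gamma$ to $\Gamma_0$ by a height-preserving element of $\mathcal D$. These elements form a group, so we may apply any finite number of them. We arrange inductively that $\Gamma=\Gamma_0$ on $[a,t_j]$.

Suppose this holds for some $j\ge1$. For $c$ slightly larger than $t_j$, the first coordinate of $\gamma$ has positive derivative on $[a,c]$. Linear interpolation is then a horizontal isotopy on $[a,c]$, so we may assume that the curves agree there. Fix $c'\in(t_j,c)$.

For $t\in[c',t_{j+1}]$, put
$$X_t=\{\gamma_0(s):s\le t_j,\ \hat\zeta(s)=\hat\zeta(t)\}.$$
Since $|\hat\zeta(t)|<|\hat\zeta(t_j)|$, each earlier monotone piece crosses this height exactly once, with nonzero derivative. Thus $X_t$ consists of $j$ distinct, smoothly moving points. A smooth continuation of $\gamma_0|_{[a,c']}$ gives an embedding with height $\hat\zeta$ provided that it avoids $X_t$ at each time $t$ and has nonzero velocity at $t_{j+1}$.

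Choose diffeomorphisms $\phi_t$ of the plane, smooth in $t$, carrying $X_t$ to a fixed set $X$. The paths $\phi_t(\gamma(t))$ and $\phi_t(\gamma_0(t))$ avoid $X$ and agree on $[c',c]$. Let $\rho:[c',t_{j+1}]\to[c',c]$ be smooth and equal to the identity near $c'$. Precomposing with $(1-\lambda)t+\lambda\rho(t)$, for $0\le\lambda\le1$, deforms both paths to the same path. Applying $\phi_t^{-1}$ gives a smooth homotopy from $\gamma$ to $\gamma_0$ which avoids $X_t$ and is fixed near $c'$.

If $t_{j+1}=b$, then $\hat\zeta'(b)\neq0$ and no velocity condition is needed. Otherwise, the velocities at $t_{j+1}$ trace a smooth planar curve with nonzero endpoints. A small generic perturbation of the homotopy near $t_{j+1}$, keeping its two ends fixed, makes this curve miss zero. We obtain a horizontal isotopy on $[a,t_{j+1}]$, and its extension completes the step.

On the first interval $[t_0,t_1]$ there is nothing to avoid. Linear interpolation followed by the same perturbation starts the induction. ∎

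**Theorem 4.** *For $n\ge3$, every element of $\mathcal D$ is a product of $Cn^2$ sweeps, and hence of $Cn^3$ slides.*

Proof. Every element costs $Cn^2$, by Lemma 7 if $n\ge4$ and by Lemmas 8 and 5 if $n=3$. Apply Lemma 3. ∎

## 5 From Coordinate Updates to CCCP

This section completes the proof of Theorem 1. We approximate each slide by nine gradient maps, correct the total error exactly, and then pass to maps without compact support.

Let $\mathcal G$ be the set of compactly supported gradient maps. Linear interpolation with the identity shows that $\mathcal G\subset\mathcal D$.

### 5.1 Approximating Slides

**Lemma 9.** *Let $q$ be smooth with bounded Hessian, $q(0)=0$, $\nabla q(0)=0$, and $I+\nabla^2q\succeq cI$ for some $c>0$. On any compact set, $\mathrm{id}+\nabla q$ agrees with an element of $\mathcal G$. If the set omits $0$, this element can be chosen to be the identity near $0$.*

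Proof. Let $\chi(x)=\chi_0(\epsilon\log|x|)$, where $0\le\chi_0\le1$ is smooth, equal to $1$ on $(-\infty,1]$ and zero on $[2,\infty)$. For the second statement take instead $\chi_0$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Since $q=O(|x|^2)$ and $\nabla q=O(|x|)$,
$$I+\nabla^2(\chi q)=(1-\chi)I+\chi(I+\nabla^2q)+O(\epsilon).$$
So $\mathrm{id}+\nabla(\chi q)$ works for small $\epsilon$. ∎

The anisotropic scaling in the next proof follows Carlier, Galichon and Santambrogio (2010), who obtained triangular maps as limits of optimal transport maps.

**Lemma 10.** *Every slide is a $C^\infty$ limit of maps which are supported in a common compact set and are products of nine elements of $\mathcal G$.*

Proof. Consider $\sigma=\mathrm{id}+u\,e_1$; other directions are the same. Put $m(x')=\int u\,dx_1$, and call $\sigma$ *balanced* if $m=0$.

If $\sigma$ is balanced, then $u=\partial_1\psi$ with $\psi$ compactly supported. Let $L=\mathrm{diag}(1,M,\dots,M)$ and $G=\mathrm{id}+\nabla(\psi\circ L^{-1})$. As $M\to\infty$, the matrix $DG(Lx)=I+L^{-1}\nabla^2\psi(x) L^{-1}$ tends uniformly to $\mathrm{diag}(1+\partial_1u,1,\dots,1)$. So $G\in\mathcal G$ for large $M$. Moreover,
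$$L^{-1}GL=\mathrm{id}+L^{-2}\nabla\psi\longrightarrow\sigma,$$
with supports inside that of $\psi$. By Lemma 9 and (1), $L^{-1}GL$ is a product of three elements of $\mathcal G$.

For general $\sigma$, choose a nonzero $a\in C_c^\infty(1,2)$ with $\int a=0$ and $|a'|<1$. Put $b=a'/\int(a')^2$, so that $\int b=0$ and $\int ab'=-1$. Let $0\le\chi(x')\le1$ be a cutoff equal to $1$ on the support of $m$. For large $N$, the displacements
$$u_\alpha=N\chi(x')\,a(x_1/N),\qquad u_\beta=N^{-1}m(x')\,b(x_1/N)$$
define balanced slides $\alpha,\beta$ whose supports miss that of $\sigma$. By a change of variable, the displacement of $\alpha\beta^{-1}$ has integral
$$\int(u_\alpha-u_\beta)(1+\partial_1u_\beta)\,dx_1=\int u_\alpha\,\partial_1u_\beta\,dx_1=-m .$$
Hence $\sigma\alpha\beta^{-1}$ is balanced. Write $\sigma=(\sigma\alpha\beta^{-1})\,\beta\,\alpha^{-1}$ and approximate each of the three factors. ∎

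### 5.2 Removing the Error

We use the Nash–Moser theorem in the following form (Hamilton 1982, Theorem III.1.1.3). *A smooth tame map between tame Fréchet spaces, whose derivative has a smooth tame family of right inverses on an open set, is locally surjective there.* Smooth functions supported in a closed ball form a tame space. Composition, inversion of diffeomorphisms and nonlinear differential operators are smooth tame maps (ibid., Sections II.1.3, II.2.2 and II.2.3).

We solve the linearized equation by pointwise linear algebra, in the manner of Nash and of Gromov (1986).

**Lemma 11.** *Let $B$ be a closed ball. Every diffeomorphism supported in $B$ and sufficiently $C^\infty$-close to the identity is a product of $3n(n+3)/2$ elements of $\mathcal G$.*

Proof. Put $r=n(n+3)/2$. We first choose $g_1,\dots,g_r\in\mathcal G$ so that the symmetric matrix fields $M_j=(Dg_jDg_j^T)\circ g_j^{-1}$ satisfy the following condition:
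$$\text{the pairs }(M_j,\operatorname{div}M_j)\text{ form a basis of }\mathrm{Sym}_n\times\mathbb R^n\text{ at each point of }B.\tag{2}$$
Take a basis of $\mathrm{Sym}_n$ consisting of positive definite matrices $P$. For each, use Lemma 9 to make $g_j=P^{1/2}$ on a large ball. This gives the pair $(P,0)$. For each $i\le n$, take also $g_j=\mathrm{id}+\epsilon\nabla(\chi x_i^3/3)$, where the cutoff $\chi$ is $1$ on a large ball and $\epsilon$ is small. On $B$ this gives $M_j=I+4\epsilon x_ie_ie_i^T$, with divergence $4\epsilon e_i$. So (2) holds.

For small functions $\psi_1,\dots,\psi_r$ supported in $B$, put
$$G_j=\mathrm{id}+\nabla(\psi_j\circ g_j),\qquad T_j=g_jG_jg_j^{-1},\qquad T=T_1\cdots T_r .$$
Then $T$ is supported in $B$ and is a product of $3r$ elements of $\mathcal G$. The map $\psi\mapsto T-\mathrm{id}$ is smooth tame and sends $0$ to $0$.

Let a dot denote a variation. Since $DG_j$ is symmetric,
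$$\dot G_j\circ G_j^{-1}=(DG_j\circ G_j^{-1})\,\nabla(\dot\psi_j\circ g_j\circ G_j^{-1}).$$
A diffeomorphism $k$ pushes a field $M\nabla\xi$ forward to $\big((Dk\,M\,Dk^T)\circ k^{-1}\big)\nabla(\xi\circ k^{-1})$. Applying this with $k=T_1\cdots T_{j-1}g_j$ gives
$$\dot T\circ T^{-1}=\sum_jM_j^\psi\,\nabla\xi_j,\qquad \xi_j=\dot\psi_j\circ(T_1\cdots T_j)^{-1}.$$
The fields $M_j^\psi$ are symmetric, and they are $C^1$-close to $M_j$ when $\psi$ is $C^3$-small. So they still satisfy (2).

Given a vector field $X$ supported in $B$, solve at each point
$$\sum_j\xi_jM_j^\psi=0,\qquad \sum_j\xi_j\operatorname{div}M_j^\psi=-X .$$
The functions $\xi_j$, extended by zero, are smooth and supported in $B$. They satisfy
$$\sum_jM_j^\psi\nabla\xi_j=\operatorname{div}\Big(\sum_j\xi_jM_j^\psi\Big)-\sum_j\xi_j\operatorname{div}M_j^\psi=X.$$
This defines a right inverse of the derivative, built from the tame operations listed above. The Nash–Moser theorem completes the proof. ∎

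**Theorem 5.** *For $n\ge3$, every element of $\mathcal D$ is a product of $Cn^3$ elements of $\mathcal G$.*

Proof. By Theorem 4 and Lemma 10, any $g\in\mathcal D$ is a $C^\infty$ limit of such products $g_k$, all supported in one ball. For large $k$, Lemma 11 applies to $g_k^{-1}g$ and adds $O(n^2)$ factors. ∎

### 5.3 Maps Without Compact Support

Let $N=O(n^3)$ be the bound in Theorem 5.

**Lemma 12.** *Every $a\in\mathcal D(\mathbb R^n\setminus\{0\})$ is a product of $8N$ elements of $\mathcal G$, each equal to the identity near $0$.*

Proof. Write $a=F_N\cdots F_1$ with $F_j\in\mathcal G$. Put $p_0=0$ and $p_j=F_j(p_{j-1})$, so that $p_N=0$. The gradient maps $x\mapsto F_j(x+p_{j-1})-p_j$ fix $0$, satisfy the hypotheses of Lemma 9, and still have product $a$.

Apply that lemma to the successive images of a compact set omitting $0$. It shows that $a$ agrees on this set with a product of $N$ elements of $\mathcal G$ which are the identity near $0$. Such elements lie in $\mathcal D(\mathbb R^n\setminus\{0\})$, by linear interpolation. Now use Lemma 3. ∎

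Proof of Theorem 1. Let $T$ be an orientation-preserving diffeomorphism. The maps $T(0)+(T(tx)-T(0))/t$ join it to an affine map, so there is a smooth isotopy $T_t$ from the identity to $T$.

Choose radii $r_k\to\infty$ so rapidly that the tracks of the shells $\Sigma_k=\{r_k\le|x|\le r_k+1\}$ lie in the interiors of disjoint compact annuli centred at $0$. Cut off the generating field of $T_t$, keeping it unchanged on these tracks and making it zero outside the annuli. Let $A_t$ be the resulting isotopy. Then $B_t=A_t^{-1}T_t$ is the identity on every $\Sigma_k$, so it preserves the regions between the shells.

It follows that $T=A_1B_1$ is a product of one element of $\mathcal D$ and two maps of the form $\prod_ka_k$. In each such map, the $a_k\in\mathcal D(\mathbb R^n\setminus\{0\})$ are supported in disjoint compact annuli $V_k$, ordered outwards and tending to infinity.

By Lemma 12, each $a_k$ has $8N$ gradient factors supported in some compact annulus $V_k'\supset V_k$. Choose $1\le\lambda_1<\lambda_2<\cdots$ so that the annuli $\lambda_kV_k'$ are disjoint and tend to infinity. Let $\Lambda$ be a radial diffeomorphism equal to $x\mapsto\lambda_kx$ on $V_k$ and to $x\mapsto\lambda_1x$ near $0$. Its Jacobian is symmetric positive definite, so it is a gradient map.

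By (1), $\Lambda a_k\Lambda^{-1}$ is a dilated copy of $a_k$. Its factors are supported in $\lambda_kV_k'$. For each $j$, the $j$th factors over all $k$ have disjoint, locally finite supports, so together they form one gradient map. Hence $\prod_ka_k$ is a composition of $8N+2$ gradient maps, and $T$ is a composition of $17N+4$. ∎

## 6 Conclusion

Outside dimension two, cycles of smooth invertible CCCP steps are subject to no restriction except orientation. The cycle length needed in the worst case lies between $n/2$ and $Cn^3$. In the plane, winding is an obstruction that no change of variables removes, and it separates variational bounding from CCCP.

The theorem concerns exact representation. The energies vary within a cycle, and we do not claim that they are cheap to evaluate. The true order of growth between $n$ and $n^3$ remains open.

The result also has readings outside optimization. By Brenier's theorem, it factors a diffeomorphism into boundedly many optimal transport maps. Theorem 4 makes the single-coordinate factorization of Teshima et al. (2020) uniform over all smooth maps in $\mathcal D$ when $n\ge3$.
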